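# Error Bounds for Continuous Wasserstein-2 Barycenters from One Pointwise Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Korotin, Li, Solomon and Burnaev (2021) compute Wasserstein-2 barycenters by minimizing a dual objective with congruence and cycle-consistency penalties. Their main theorem bounds the error of the recovered barycenter by the gap in this objective. We give a short proof that integrates one pointwise inequality, obtained by adding a square to the definition of strong convexity. The argument needs no smoothness bound and applies to arbitrary measurable maps. It also lowers the required penalty weight and the constant in the bound. An explicit example shows that both are then optimal.

## 1 Introduction

A Wasserstein barycenter averages probability measures by moving their mass. When the measures are continuous and known through samples, it can be approximated by learning one transport map per input. The true barycenter is unavailable during training, so one needs to know that a nearly optimal loss forces nearly optimal maps.

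Korotin et al. (2021b, Theorem 4.2) prove such a guarantee for their non-minimax objective. They introduce an intermediate map, the gradient of the exact conjugate of a learned potential. They bound its distance to the learned map, bound its distance to the optimal map by a separate stability result (their Theorem 4.1), and join the two estimates by the triangle inequality.

In this paper, we prove the guarantee without the intermediate map. We observe that the integrand of the loss, *with the cycle penalty included*, satisfies a Fenchel–Young inequality whose remainder is the error to be bounded. Taking one expectation then gives the theorem. The entire argument consists of the coupling in §2, the averaging step in §4.1, and the few lines of Appendix A.2. The same averaging step also gives their Theorem 4.1, although the main result no longer depends on it.

## 2 Preliminaries

Let $\mathcal P_{2,ac}(\mathbb R^D)$ be the set of probability measures with a Lebesgue density and a finite second moment. We write $T\sharp\mathbb P$ for the pushforward, $\|T\|_{\mathbb P}^2=\int\|T\|^2d\mathbb P$, and $\overline\psi(y)=\sup_x[\langle x,y\rangle-\psi(x)]$ for the convex conjugate. We use the convention $0\cdot\infty=0$.

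A differentiable function $g$ is **$\mathcal B$-smooth** if $\nabla g$ is $\mathcal B$-Lipschitz. It is **$\beta$-strongly convex** if, for all $y,z$,

$$g(y)\ge g(z)+\langle\nabla g(z),y-z\rangle+\frac\beta2\|y-z\|^2.\tag{1}$$

**Wasserstein-2 distance.** We keep the normalization of Korotin et al. (2021b):

$$\mathbb W_2^2(\mathbb P,\mathbb Q)=\inf\Big\{\tfrac12\mathbb E\|X-Y\|^2:\ X\sim\mathbb P,\ Y\sim\mathbb Q\Big\}.$$

**Wasserstein-2 barycenter.** Fix $\mathbb P_1,\dots,\mathbb P_N\in\mathcal P_{2,ac}(\mathbb R^D)$ and positive weights $\alpha_n$ summing to one. Their barycenter $\overline{\mathbb P}\in\mathcal P_{2,ac}(\mathbb R^D)$ minimizes $\sum_n\alpha_n\mathbb W_2^2(\mathbb P_n,\cdot)$. The **optimal congruent potentials** are proper lower semicontinuous convex functions $\psi_n^*$ such that

$$\nabla\psi_n^*\sharp\mathbb P_n=\overline{\mathbb P},\qquad \nabla\overline{\psi_n^*}\sharp\overline{\mathbb P}=\mathbb P_n,\qquad \sum_n\alpha_n\overline{\psi_n^*}(y)=\frac{\|y\|^2}2.\tag{2}$$

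These objects go back to Agueh & Carlier (2011), and they are given in the hypotheses of the theorems we reprove. We need the last identity in (2) only $\overline{\mathbb P}$-almost everywhere.

**A common coupling.** Take $Y\sim\overline{\mathbb P}$ and set $X_n=\nabla\overline{\psi_n^*}(Y)$, so that $X_n\sim\mathbb P_n$. For a proper lower semicontinuous convex $\psi$, the three conditions $x\in\partial\overline\psi(y)$, $y\in\partial\psi(x)$ and $\psi(x)+\overline\psi(y)=\langle x,y\rangle$ are equivalent (Rockafellar, 1970, Theorem 23.5). Hence, almost surely,

$$Y=\nabla\psi_n^*(X_n),\qquad \psi_n^*(X_n)+\overline{\psi_n^*}(Y)=\langle X_n,Y\rangle.$$

Both $\psi_n^*(X_n)$ and $\overline{\psi_n^*}(Y)$ are integrable, because their sum is integrable and each potential has an affine minorant. By (2), the optimal **multiple correlation** is

$$M^*\stackrel{\text{def}}=\sum_n\alpha_n\int\psi_n^*\,d\mathbb P_n=\mathbb E\Big[\sum_n\alpha_n\langle X_n,Y\rangle-\frac{\|Y\|^2}2\Big].\tag{3}$$

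## 3 Related Work

**Error bounds for Wasserstein-2 maps.** The closest earlier argument is that of Korotin et al. (2021a, Theorem 4.1), who study the cycle penalty for transport between two given measures. They use strong convexity and absorb the cross term into the penalty. *Our algebraic step is a pointwise version of theirs.* After rescaling the penalty weight, our threshold and constant agree with those they obtain for the inverse map. Their theorem is stated with additional smoothness and bijectivity assumptions, and we do not invoke it.

Bounding the error of a map by a dual gap with exact conjugates is also known; see Hütter & Rigollet (2021, §5.3) and Makkuva et al. (2020, Theorem 3.6). The standard inequality rederived in Appendix A.1 appears in the proof of the latter result. Carlier (2023) develops a different Fenchel–Young inequality with a remainder and applies it to transport. Amos (2023) notes that the cycle penalty is the squared gradient norm of the conjugation objective. In that light, the case $\kappa=0$ of the inequality in Appendix A.2 is the gradient inequality of Polyak (1963).

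**Error bounds for Wasserstein-2 barycenters.** Kolesov et al. (2024, Theorem 4.2) treat a max–min objective with exactly congruent potentials and bound the error by two duality gaps. For the penalized objective considered here, the only earlier proof we know is that of Korotin et al. (2021b). Our contribution is to show that the two-measure step, in pointwise form, replaces that whole proof and gives a sharp bound.

## 4 Methods

Given convex functions $g_1,\dots,g_N$, we measure their failure to be congruent by

$$m(y)\stackrel{\text{def}}=\sum_n\alpha_ng_n(y)-\frac{\|y\|^2}2.$$

Theorems 4.1 and 4.2 carry the same numbers as their counterparts in Korotin et al. (2021b).

### 4.1 Deriving the Gap Inequality

Let $f_n:\mathbb R^D\to\mathbb R$ and $T_n:\mathbb R^D\to\mathbb R^D$ be Borel. Let $g_n$ be proper, lower semicontinuous and convex, and let $\kappa\ge0$. Suppose that

$$f_n(x)+g_n(y)\ \ge\ \langle x,y\rangle+\frac\kappa2\|T_n(x)-y\|^2\qquad\text{for all }x,y,n.\tag{4}$$

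Each $g_n$ has an affine minorant. So does $f_n$, as we see by fixing in (4) a point $y$ with $g_n(y)<\infty$. Thus the integrals below exist in $(-\infty,+\infty]$.

Evaluate (4) at $(X_n,Y)$, average with weights $\alpha_n$, subtract $\|Y\|^2/2$, and take expectations. By (3) and $Y=\nabla\psi_n^*(X_n)$,

$$\begin{aligned}\sum_n\alpha_n\int f_n\,d\mathbb P_n+\int m\,d\overline{\mathbb P}-M^*\ &\ge\ \frac\kappa2\sum_n\alpha_n\|T_n-\nabla\psi_n^*\|_{\mathbb P_n}^2\\ &\ge\ \kappa\sum_n\alpha_n\mathbb W_2^2(T_n\sharp\mathbb P_n,\overline{\mathbb P}).\end{aligned}\tag{5}$$

The second inequality holds because $(T_n(X_n),Y)$ is a coupling of $T_n\sharp\mathbb P_n$ and $\overline{\mathbb P}$. Both theorems below are proved by checking (4).

### 4.2 Treating Exactly Conjugate Potentials

We start with the case in which conjugates are computed exactly.

**Theorem 4.1** (Korotin et al., 2021b). *Let $\psi_1,\dots,\psi_N$ be convex and $\mathcal B$-smooth, where $\mathcal B\in[0,\infty]$, and let $g_n=\overline{\psi_n}$. Then*

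$$\sum_n\alpha_n\int\psi_n\,d\mathbb P_n-M^*+\int m\,d\overline{\mathbb P}\ \ge\ \frac1{2\mathcal B}\sum_n\alpha_n\|\nabla\psi_n-\nabla\psi_n^*\|_{\mathbb P_n}^2.$$

The proof is in Appendix A.1. The original display places $\|y\|^2/2$ inside the sum over $n$. This is a misplaced bracket, since the original proof uses $m$.

### 4.3 Treating the Regularized Objective

In practice, the maps $T_n$ and the differentiable potentials $g_n$ are learned separately. For $\lambda>0$, define

$$f_n(x)\stackrel{\text{def}}=\langle x,T_n(x)\rangle-g_n(T_n(x))+\lambda\|\nabla g_n(T_n(x))-x\|^2.\tag{6}$$

For $\tau\ge1$ and a probability measure $\widehat{\mathbb P}$, the objective and its gap are

$$J\stackrel{\text{def}}=\sum_n\alpha_n\int f_n\,d\mathbb P_n+\tau\int[m]_+\,d\widehat{\mathbb P},\qquad \Delta\stackrel{\text{def}}=J-M^*.\tag{7}$$

With $T_n=\nabla\psi_n^\dagger$ and $g_n=\overline{\psi_n^\ddagger}$, this is objective (14) of Korotin et al. (2021b). We have only placed the correlation term and the cycle penalty under the same integral.

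**Theorem 4.2.** *Assume $\tau\widehat{\mathbb P}\ge\overline{\mathbb P}$. Let $T_n:\mathbb R^D\to\mathbb R^D$ be Borel maps, and let $g_n:\mathbb R^D\to\mathbb R$ be differentiable and $\beta$-strongly convex. If*

$$\kappa\stackrel{\text{def}}=\beta-\frac1{2\lambda}\ge0,$$

*then $J$ is well defined in $(-\infty,+\infty]$ and*

$$\Delta\ \ge\ \frac\kappa2\sum_n\alpha_n\|T_n-\nabla\psi_n^*\|_{\mathbb P_n}^2\ \ge\ \kappa\sum_n\alpha_n\mathbb W_2^2(T_n\sharp\mathbb P_n,\overline{\mathbb P}).\tag{8}$$

The proof is in Appendix A.2. Each penalty plays one role in it: the cycle penalty makes (4) true, and the congruence penalty dominates $\int m\,d\overline{\mathbb P}$. The published theorem follows by comparing constants (Appendix A.3).

**Corollary 4.3** (Theorem 4.2 of Korotin et al., 2021b). *Assume $\tau\widehat{\mathbb P}\ge\overline{\mathbb P}$. Let $T_n=\nabla\psi_n^\dagger$ with $\psi_n^\dagger$ convex. Let $g_n$ be $\beta$-strongly convex and $\mathcal B$-smooth, where $0<\beta\le\mathcal B<\infty$ and $\lambda>\mathcal B/(2\beta^2)$. Then $J\ge M^*$ and, for every $n$,*

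$$\mathbb W_2^2(\nabla\psi_n^\dagger\sharp\mathbb P_n,\overline{\mathbb P})\le\frac{2\Delta}{\alpha_n}\left(\sqrt{\frac1\beta}+\sqrt{\frac1{\lambda\beta^2-\mathcal B/2}}\right)^2.\tag{9}$$

Our $\beta$ and $\mathcal B$ are their $\beta^\ddagger$ and $\mathcal B^\ddagger$. Their statement also contains an undefined symbol $\mathcal B^\dagger$, which their proof shows to mean $\mathcal B^\ddagger$.

### 4.4 Comparison with the Original Argument

Our proof of Theorem 4.2 omits the following steps of the original proof:

- introducing the exact conjugate $\overline{g_n}$ and its gradient;
- applying the duality between strong convexity and smoothness;
- using the smoothness of $g_n$ to compare approximate and exact correlations;
- proving and applying Theorem 4.1;
- extracting two error bounds from $\Delta$ and recombining them.

The hypotheses weaken accordingly. The maps need not be gradients, and $\mathcal B$ disappears. For the weight $\lambda=10$ used in the original experiments, the condition $\beta^2>\mathcal B/20$ becomes $\beta>1/20$.

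## 5 An Extremal Example

Quadratic potentials already attain equality in (8). We consider $\beta\le1$, the only range in which $\beta$-strongly convex functions can average to $\|y\|^2/2$.

**Proposition 5.1.** *Fix $N\ge2$, weights $\alpha_n$, $\beta\in(0,1]$, $\lambda>0$ and $v\in\mathbb R^D$. Let $\kappa=\beta-\frac1{2\lambda}$, which may have either sign. There exist inputs with bounded densities, convex quadratics $\psi_n^\dagger$, and $\beta$-strongly convex quadratics $g_n$ such that, with $T_n=\nabla\psi_n^\dagger$, $\tau=1$ and $\widehat{\mathbb P}=\overline{\mathbb P}$,*

$$\Delta=\alpha_1\kappa\,\frac{\|v\|^2}2,\qquad \mathbb W_2^2(T_1\sharp\mathbb P_1,\overline{\mathbb P})=\frac{\|v\|^2}2.$$

The construction is in Appendix A.4. For $\kappa>0$, it attains the bound $\mathbb W_2^2\le\Delta/(\alpha_1\kappa)$. For $\kappa=0$, the gap vanishes while the error is arbitrary. For $\kappa<0$, the objective is unbounded below as $\|v\|\to\infty$. Thus neither the threshold nor the constant can be improved under the hypotheses of Theorem 4.2.

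## References

M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM Journal on Mathematical Analysis*, 43(2):904–924, 2011.

B. Amos. On amortizing convex conjugates for optimal transport. *ICLR*, 2023. arXiv:2210.12153.

G. Carlier. Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. *SIAM Journal on Optimization*, 2023.

J.-C. Hütter and P. Rigollet. Minimax estimation of smooth optimal transport maps. *Annals of Statistics*, 49(2), 2021. arXiv:1905.05828.

A. Kolesov, P. Mokrov, I. Udovichenko, M. Gazdieva, G. Pammer, E. Burnaev, and A. Korotin. Estimating barycenters of distributions with neural optimal transport. *ICML*, 2024. arXiv:2402.03828.

A. Korotin, V. Egiazarian, A. Asadulaev, A. Safin, and E. Burnaev. Wasserstein-2 generative networks. *ICLR*, 2021a. arXiv:1909.13082.

A. Korotin, L. Li, J. Solomon, and E. Burnaev. Continuous Wasserstein-2 barycenter estimation without minimax optimization. *ICLR*, 2021b. arXiv:2102.01752.

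A. V. Makkuva, A. Taghvaei, S. Oh, and J. D. Lee. Optimal transport mapping via input convex neural networks. *ICML*, 2020. arXiv:1908.10962.

B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4):864–878, 1963.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

## A Proofs

### A.1 Proof of Theorem 4.1

Let $0<\mathcal B<\infty$. Integrating the Lipschitz gradient along a segment gives $\psi_n(x+h)\le\psi_n(x)+\langle\nabla\psi_n(x),h\rangle+\frac{\mathcal B}2\|h\|^2$. Hence

$$\overline{\psi_n}(y)\ \ge\ \langle x+h,y\rangle-\psi_n(x+h)\ \ge\ \langle x,y\rangle-\psi_n(x)+\langle h,y-\nabla\psi_n(x)\rangle-\frac{\mathcal B}2\|h\|^2.$$

The choice $h=(y-\nabla\psi_n(x))/\mathcal B$ gives (4) with $f_n=\psi_n$, $T_n=\nabla\psi_n$ and $\kappa=1/\mathcal B$. If $\mathcal B=\infty$, then (4) holds with $\kappa=0$ by the definition of the conjugate. In both cases, (5) gives the claim.

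If $\mathcal B=0$, each $\psi_n$ is affine, so $\overline{\psi_n}=+\infty$ outside one point. Since $\overline{\mathbb P}$ has a density, the left side of the claim is $+\infty$. ∎

### A.2 Proof of Theorem 4.2

Fix $n,x,y$, and put $z=T_n(x)$ and $r=\nabla g_n(z)-x$. Definition (6) and strong convexity (1) read

$$\begin{aligned}f_n(x)&=\langle x,z\rangle-g_n(z)+\lambda\|r\|^2,\\ g_n(y)&\ge g_n(z)+\langle x+r,\,y-z\rangle+\frac\beta2\|y-z\|^2.\end{aligned}$$

We add these and complete the square, using $\frac\beta2=\frac\kappa2+\frac1{4\lambda}$:

$$f_n(x)+g_n(y)\ \ge\ \langle x,y\rangle+\frac\kappa2\|y-z\|^2+\lambda\Big\|r+\frac{y-z}{2\lambda}\Big\|^2.\tag{10}$$

Thus (4) holds, and therefore so does (5). Since

$$\tau\int[m]_+\,d\widehat{\mathbb P}\ \ge\ \int[m]_+\,d\overline{\mathbb P}\ \ge\ \int m\,d\overline{\mathbb P},$$

the left side of (5) is at most $\Delta$. ∎

### A.3 Proof of Corollary 4.3

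Extend $T_n=\nabla\psi_n^\dagger$ by zero on the $\mathbb P_n$-null set where it is undefined. We have $2\lambda\beta^2-\beta\ge2\lambda\beta^2-\mathcal B>0$. Hence $\kappa>0$ and

$$\frac1\kappa=\frac1\beta+\frac1{2\lambda\beta^2-\beta}\ \le\ \frac1\beta+\frac1{\lambda\beta^2-\mathcal B/2}\ \le\ \left(\sqrt{\frac1\beta}+\sqrt{\frac1{\lambda\beta^2-\mathcal B/2}}\right)^2.$$

By (8), $\Delta\ge0$ and $\mathbb W_2^2(T_n\sharp\mathbb P_n,\overline{\mathbb P})\le\Delta/(\alpha_n\kappa)$, which implies (9). ∎

### A.4 Proof of Proposition 5.1

Let $Y$ be uniform on the unit ball, and let $\sigma^2=\mathbb E\|Y\|^2$. Put $b_1=\beta$ and $b_n=(1-\alpha_1\beta)/(1-\alpha_1)\ge\beta$ for $n\ge2$, so that $\sum_n\alpha_nb_n=1$. Let $\mathbb P_n$ be the law of $X_n=b_nY$.

If $\mathbb Q$ has second moment $s^2$, the triangle inequality in $L^2$ gives

$$2\sum_n\alpha_n\mathbb W_2^2(\mathbb P_n,\mathbb Q)\ \ge\ \sum_n\alpha_n(b_n\sigma-s)^2\ \ge\ \sum_n\alpha_n(b_n-1)^2\sigma^2.$$

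The couplings $(X_n,Y)$ attain this value. So $\overline{\mathbb P}$ is the law of $Y$, and the potentials $\psi_n^*(x)=\|x\|^2/(2b_n)$ satisfy (2).

For $n\ge2$, take $\psi_n^\dagger=\psi_n^*$ and $g_n(y)=b_n\|y\|^2/2$. Then $f_n(X_n)+g_n(Y)=\langle X_n,Y\rangle$. For $n=1$, take

$$\psi_1^\dagger(x)=\frac{\|x\|^2}{2\beta}+\langle v,x\rangle,\qquad g_1(y)=\frac\beta2\|y\|^2-\kappa\langle v,y\rangle+|\kappa|\,\|v\|.$$

For this $g_1$, inequality (1) is an equality, and hence so is (10), whatever the sign of $\kappa$. At $(x,y)=(X_1,Y)$ we have $z=Y+v$ and $r=v/(2\lambda)$, so the last square in (10) vanishes. This gives

$$f_1(X_1)+g_1(Y)=\langle X_1,Y\rangle+\frac\kappa2\|v\|^2.$$

Moreover, $m(Y)=\alpha_1\big(|\kappa|\,\|v\|-\kappa\langle v,Y\rangle\big)\ge0$, so the congruence penalty equals $\mathbb E\,m(Y)$. Averaging over $n$, taking expectations and using (3), we get $\Delta=\alpha_1\kappa\|v\|^2/2$.

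Finally, $T_1\sharp\mathbb P_1$ is the law of $Y+v$. The coupling $(Y+v,Y)$ has cost $\|v\|^2/2$, and by Jensen's inequality no coupling has a smaller cost. ∎
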